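# Sharp Nonuniform Recovery Guarantees for Sparse Random Projections over Nonidentical Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_1$ recovery of a given $k$-sparse signal held by $N$ sensors, each of which transmits with its own probability over its own Rayleigh channel. For all transmission probabilities, channel powers and supports, we show that $(1+\theta)\Delta+C_\theta\Lambda\log(2N/\epsilon)$ measurements give exact recovery with probability at least $1-\epsilon$. Here $\theta>0$ is arbitrarily small, $\Delta$ is the threshold of a dense Gaussian matrix with the same column variances, and $\Lambda$ is an explicit cost of sparse transmission. Converse results show that the leading constant is exact and that the additive term cannot be reduced in general. We then find order-optimal transmission probabilities. If the channel amplitudes differ by a factor $\rho$, they require $O((k+\rho\sqrt k)\log N)$ measurements, compared with the scaling $\rho k\log N$ reported by Wimalajeewa and Varshney.

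## I. Introduction

Suppose that $N$ sensors hold the entries of a $k$-sparse vector and send random multiples of them to a fusion center over a multiple access channel. To save energy, node $j$ is active in each of $M$ slots only with probability $\gamma_j$. Under Rayleigh fading, the resulting measurement matrix is sparse, its nonzero entries are Laplacian with scales $\bar\sigma_j$, and its columns have unequal powers, proportional to $\eta_j=\gamma_j\bar\sigma_j^2$.

Following the restricted isometry analysis in [2], Wimalajeewa and Varshney [1] studied recovery of a given signal in this model. With
$$\kappa=\frac{\max_j\eta_j}{\min_j\eta_j},\qquad \mu=\frac{\max_j\bar\sigma_j^2}{\min_j\eta_j},$$
they derive from their Theorem 1 the scaling $\max\{\kappa^2,\sqrt{\kappa\mu}\}\,k\log N$. On this basis they recommend transmission probabilities inversely proportional to the channel powers.

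General recovery results do not determine the correct scaling. Coherence bounds [3], [4] multiply $k\log N$ by a factor of at least $1/\gamma$ when all $\gamma_j=\gamma$. Small-ball bounds [5] also deteriorate as $\gamma\to0$. Vanishing densities are treated in [6] for Lasso support recovery, and in [7] for $0/1$ matrices of density $O(1/k)$, both with identically distributed columns.

Exact constants are known for Gaussian matrices [8], including weighted $\ell_1$ norms [9]. They have been extended to other matrices when $M$ is proportional to $N$ [10]–[12]. The closest result is the universality theorem of Oymak and Tropp [11]. It assumes uniformly bounded normalized moments, hence densities bounded away from zero, and locates the threshold up to $o(N)$. That error can exceed the threshold itself when $k\ll N$.

The results of this paper allow sublinear sparsity, vanishing densities and unequal columns simultaneously. Theorem 1 bounds the required number of measurements by the Gaussian threshold plus an additive term. Theorem 2 shows that the Gaussian threshold is also necessary, up to the same additive term with $\log^3N$ in place of $\log N$. Theorem 3 shows that the additive term is necessary when many nodes have strong channels.

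Table I lists the consequences. There $\rho$ is the ratio of the largest to the smallest channel amplitude. Each entry in the last column is optimal in the worst case, up to a constant, when the parameters are at most a small power of $N$.

**Table I.** Number of measurements divided by $\log N$, up to constants.

| Setting | Reported in [1] | This paper |
|---|---|---|
| General | $\max\{\kappa^2,\sqrt{\kappa\mu}\}\,k$ | $\kappa k+\mu$ |
| Optimized $\gamma_j\le1$ | $\rho k$ | $k+\rho\sqrt k$ |
| Dense | $\rho^4k$ | $\rho^2k$ |
| Identical nodes | $k/\sqrt\gamma$ | $k+1/\gamma$ |

For very small densities, our bounds correct those of [1]. A node in the support never transmits with probability $(1-\gamma)^M$. Hence $O(k\gamma^{-1/2}\log N)$ slots cannot suffice when $\gamma\ll(k\log N)^{-2}$.

From [11] we take the idea of separating the large coordinates of a null vector and replacing the remaining columns by Gaussian ones. We also use random rounding, which goes back to Maurey (see also [13]), and a Vapnik–Chervonenkis (VC) argument for random polytopes, as in [14]. Two further ingredients give the optimal additive term. One is a lattice adapted to the channel statistics, whose entropy is $O(M)$ rather than $O(N)$. The other is a Huber loss whose clipping level depends on the row.

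Section II describes the model. Section III gives the recovery guarantees, their converses and the design of transmission probabilities. Section IV concludes, and the proofs are in the appendices.

### A. Notation

For a matrix $X$, $X_j$ is its $j$-th column and $X_J$ consists of the columns indexed by $J$. The restriction of a vector $z$ to $J$ is $z_J$, extended by zeros when needed. The indicator of $S$ is $1_S$, and $a_+=\max\{a,0\}$. The letters $g,g'$ denote standard Gaussian variables or vectors. The letter $K$ denotes absolute constants.

## II. Problem Formulation

### A. Observation model

Let $N\ge2$, and fix $x\in\mathbb R^N$ with support $S$ of size $k\ge1$. As in Theorem 1 of [1], reception is phase coherent and noiseless:
$$y=Bx,\qquad B_{ij}=\chi_{ij}h_{ij}a_{ij},\qquad 1\le i\le M,\quad 1\le j\le N.$$
The variables $\chi_{ij}\sim\mathrm{Bernoulli}(\gamma_j)$, $h_{ij}\sim\mathrm{Rayleigh}(\nu_j)$ and $a_{ij}\sim\mathcal N(0,\sigma_j^2)$ are independent, and all parameters are positive. The fusion center solves
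$$\min_{x'}\|x'\|_1\quad\text{subject to}\quad Bx'=y.\tag{1}$$

### B. Statistics of $B$

Put $\bar\sigma_j=\sigma_j\nu_j$, $\eta_j=\gamma_j\bar\sigma_j^2$ and $q_j=\gamma_j^{-1/2}$. By [1, Proposition 1], $h_{ij}a_{ij}$ is Laplacian with scale $\bar\sigma_j$. The normalized entries can therefore be written in two ways:
$$X_{ij}:=\frac{B_{ij}}{\sqrt{2\eta_j}}=q_j\chi_{ij}\xi_{ij}=\sqrt{V_{ij}}\,g_{ij},\qquad V_{ij}=q_j^2\chi_{ij}E_{ij}.$$
Here $\xi_{ij}$ is Laplacian with unit variance and $E_{ij}$ is standard exponential. For integers $n\ge2$,
$$\mathbb EV_{ij}=1,\quad \mathbb EV_{ij}^2=2q_j^2,\quad \mathbb E|X_{ij}|^n=2^{-n/2}n!\,q_j^{n-2},\quad \mathbb E[V_{ij}|X_{ij}|^n]\le n!\,q_j^n.\tag{2}$$

Our bounds involve $W=\sum_{j\in S}\eta_j^{-1}$, $\bar\sigma_{\max}=\max_j\bar\sigma_j$, and
$$D(\tau)=k+\tau^2W+\sum_{l\notin S}\mathbb E\Big(|g|-\frac{\tau}{\sqrt{\eta_l}}\Big)_+^2,\qquad \Delta=\min_{\tau\ge0}D(\tau),$$
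$$\Lambda=\bar\sigma_{\max}\Big(\sqrt W+\max_{j\in S}\frac1{\gamma_j\bar\sigma_j}\Big).$$
The quantity $\Delta$ is the usual formula for the Gaussian threshold of the $\ell_1$ norm with weights $\eta_j^{-1/2}$ [8], [9]. Taking $\tau^2=2(\max_j\eta_j)\log(N/k)$ and using $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ gives the first of the bounds
$$\Delta\le2k+2\kappa k\log(N/k),\qquad 1\le\Lambda\le\sqrt{\mu k}+\mu.\tag{3}$$
The second follows directly from the definitions.

### C. Known results used in the proofs

Besides standard concentration, symmetrization and contraction inequalities [15], [16], we use three results.

**(T1) Gaussian min–max theorem** (Gordon; see [17, Theorem II.1 and its proof]). Let $G$ be a standard Gaussian matrix, let $\mathcal K,\mathcal U$ be compact sets, and let $\varphi$ be continuous. Put
$$\Phi_0=\min_{z\in\mathcal K}\max_{u\in\mathcal U}\{\langle u,Gz\rangle+\varphi(z,u)\},$$
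$$\phi=\min_{z\in\mathcal K}\max_{u\in\mathcal U}\{\|z\|_2\langle g,u\rangle-\|u\|_2\langle g',z\rangle+\varphi(z,u)\},$$
with $g,g'$ independent. Then $\Pr(\Phi_0<r)\le2\Pr(\phi\le r)$. If both sets are convex and $\varphi$ is convex–concave, then also $\Pr(\Phi_0>r)\le2\Pr(\phi\ge r)$. In the first inequality, a finite $\mathcal K$ may contain repeated points carrying different functions $\varphi$, as one sees by perturbing the points.

**(T2) Spectrum universality** [18, Section 2.2.1]. Let $H=H_0+\sum_{i\ge1}H_i$ be a sum of symmetric $d\times d$ matrices. Assume that $H_0$ is deterministic and that the other terms are independent and centered, with $\|H_i\|\le R$. Put
$$\varsigma^2=\|\mathbb E(H-H_0)^2\|,\qquad \varsigma_*^2=\sup_{\|v\|_2=\|w\|_2=1}\mathbb E|\langle v,(H-H_0)w\rangle|^2.$$
With probability at least $1-de^{-s}$, the spectra of $H$ and of the Gaussian matrix with the same mean and covariance are within Hausdorff distance $K(\varsigma_*s^{1/2}+R^{1/3}\varsigma^{2/3}s^{2/3}+Rs)$.

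**(T3) VC inequality** [16]. For independent random vectors $Y_1,\dots,Y_n\in\mathbb R^M$, with probability at least $1-e^{-3M}$,
$$\sup_{w\in\mathbb R^M}\Big|\frac1n\sum_j\Big(1\{|\langle Y_j,w\rangle|>1\}-\Pr(|\langle Y_j,w\rangle|>1)\Big)\Big|\le K\sqrt{M/n}.$$
Complements of slabs have VC dimension $O(M)$. The usual proof, by symmetrization, chaining and bounded differences, does not require identical distributions.

## III. Nonuniform Recovery with Nonidentical Fading

We begin with three statistical results and the conventions they share. Fix $\theta\in(0,1)$. The letters $C,c$ denote positive constants depending only on $\theta$. Constants in a conclusion may depend on those in its hypotheses.

We choose $\delta>0$ small in terms of $\theta$, and then $\alpha>0$ small in terms of $\theta$ and $\delta$. In Propositions 1–3 and the appendices, $o(1)$ denotes a quantity tending to zero as $\alpha\to0$, uniformly in everything except $\theta$ and $\delta$.

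Let $L=\log(2N/\epsilon)$ with $0<\epsilon\le1$. The three propositions assume that $M$ and $\tau$ satisfy
$$\Lambda L\le\alpha^2M/2,\qquad \tau^2W\ge cM,\qquad D(\tau)\le CM.\tag{4}$$
Define
$$t_j=\frac\tau{\sqrt{\eta_j}},\qquad p_j=\frac{t_j}{\sqrt M},\qquad \bar p_j=\max\{p_j,M^{-1/2}\},$$
$$m=\lceil\Lambda/\alpha\rceil,\qquad A_0=1+\max_{j\in S}q_jp_j,\qquad A=A_0/\delta.$$
By (4) and the inequality $e^{-t^2}\le K\,\mathbb E(|g|-t)_+^2$,
$$\frac1\alpha\le m\le\frac{\alpha M}L,\quad \|p_S\|_2\le C,\quad \sum_je^{-t_j^2}\le CM,\quad |\{j:t_j\le1\}|\le CM.\tag{5}$$
Since $q_j/p_j=\sqrt M\bar\sigma_j/\tau$ and $q_jp_j=\tau/(\sqrt M\gamma_j\bar\sigma_j)$, we also have
$$A_0q_j\le C\Lambda p_j\ \ (\text{all }j),\qquad q_j^2\le\Lambda\ \ (j\in S),\qquad A_0\le C\sqrt\Lambda.\tag{6}$$

For $z\in\mathbb R^N$ and $w\in\mathbb R^M$, put
$$f(z)=\sum_{l\notin S}p_l|z_l|-\sum_{j\in S}p_jz_j,\qquad \|z\|_*=\sum_j\bar p_j|z_j|,$$
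$$U=\{u\in\mathbb R^M:\|u\|_2^2\le M,\ \|u\|_\infty\le A\},\qquad Q(w)=\frac1M\max_{u\in U}\langle u,w\rangle.$$
Let $\mathcal L=\prod_jd_j\mathbb Z$ be the lattice with $d_j=\min\{\delta^2\bar p_j,\,1/(m\bar p_j)\}$. For a fixed set $J$, let $X^J$ be the matrix obtained from $X$ by replacing the columns outside $J$ with independent standard Gaussian vectors.

**Proposition 1 (Rounding).**

(a) At most $e^{CM/\delta^2}$ points of $\mathcal L$ satisfy $\|z\|_*\le C$.

(b) Let $Y=X$ or $Y=X^J$. With probability at least $1-e^{-9L}$, every $z$ with $\|z\|_*\le C$ admits a point $z'\in\mathcal L$ such that $|z_j'-z_j|\le d_j$ for all $j$ and
$$\|z-z'\|_2+|f(z)-f(z')|+\big|\|z\|_*-\|z'\|_*\big|+Q(Y(z-z'))\le C\delta.$$

*Proof.* See Appendix A.

**Definition 1.** A vector $z$ is *$J$-flat* if $\|z\|_*\le C$, $\|z_{J^c}\|_2\le C$, and $\bar p_j|z_j|\le C/m$ for all $j\notin J$.

**Proposition 2 (Gaussian comparison).** Let $\mathcal Z\subset\mathcal L$ be a fixed nonempty set of $J$-flat vectors, and let $F(Y)=\min_{z\in\mathcal Z}Q(Yz)$. Conditionally on any value of $X_J$, the following hold for $r\ge0$.

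(a) If $\Pr(F(X^J)\ge r)\ge\frac12$, then $\Pr(F(X)\le r/2-C\delta)\le e^{-\delta^2M}$.

(b) If $\Pr(F(X^J)\le r)\ge\frac12$, then $\Pr(F(X)\ge2r+C\delta)\le e^{-\delta^2M}$.

*Proof.* See Appendix B.

The columns in $J$ are handled with the Huber loss. Define
$$\psi_a(s)=\max_{|u|\le a}\Big(us-\frac{u^2}2\Big),\qquad \Psi(w)=\frac1M\sum_i\psi_A(w_i),$$
$$r_j=\max\big\{p_j1_S(j),\ \min\{m^{-1/2},q_j^{-1}\}\big\}.$$

**Proposition 3 (Large coordinates).** Let $g\in\mathbb R^M$ be independent of $X$. With probability at least $1-e^{-10L}$,
$$\Psi(z_0g+Xz)\ge\langle\bar v,\bar z\rangle-\tfrac12\|\bar v\|_2^2-C\delta$$
holds simultaneously for all $\bar z=(z_0,z)$ and $\bar v=(v_0,v)$ in $\mathbb R^{1+N}$ such that
$$|z_0|\le C,\quad\|z\|_*\le C,\quad\|z\|_1\le C\sqrt m,\quad\|\bar v\|_2\le C,\quad|v_j|\le Cr_j\ \ (j\ge1).$$

*Proof.* See Appendix C.

### A. Sufficient number of measurements

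**Theorem 1.** For every $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$, such that the following holds. If $0<\epsilon<1$ and
$$M\ge(1+\theta)\Delta+C_\theta\,\Lambda\log(2N/\epsilon),\tag{7}$$
then $x$ is the unique solution of (1) with probability at least $1-\epsilon$.

*Proof.* See Appendix D.

The theorem places no restriction on $k/N$, on the $\gamma_j$ or on the channel powers. Unlike Theorem 1 of [1], it assumes no almost sure bound on the peak-to-total energy ratio of a dual vector.

### B. Necessary number of measurements

**Theorem 2.** For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that, if
$$M\le(1-\theta)\Delta-C_\theta\,\Lambda\log^3(2N),$$
then $x$ solves (1) with probability at most $\theta$.

*Proof.* See Appendix E.

Thus recovery has a sharp threshold at $\Delta$ along any sequence of networks with $\Lambda\log^3N=o(\Delta)$. The next theorem also applies when the additive term dominates.

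**Theorem 3.** There are absolute constants $K_0,c_0>0$ with the following property. Suppose that $x$ solves (1) with probability at least $1/2$. Let $I\subset S^c$ be a nonempty set such that
$$L_I:=\log\big(|I|\min_{l\in I}\gamma_l^2/M\big)\ge K_0.$$
Then
$$M\ge c_0L_I\Big(W\min_{l\in I}\eta_l+\Lambda\,\frac{\min_{l\in I}\bar\sigma_l}{\bar\sigma_{\max}}\Big).$$

*Proof.* See Appendix F.

These results determine the best bound in terms of the parameters used in [1].

**Corollary 1.** Recovery with probability at least $1-\epsilon$ holds whenever $M\ge K(\kappa k+\mu)\log(2N/\epsilon)$. Conversely, let $N$ be large, $1\le\kappa\le\mu$, and $\kappa k+\mu\le N^{1/4}$. Some network with these parameters needs $M\ge K^{-1}(\kappa k+\mu)\log N$ for recovery with probability $1/2$.

*Proof.* The first assertion follows from (3) and Theorem 1. For the second, take $\bar\sigma_j=1$ for all $j$, with $\gamma_j=1/\mu$ on $S$ and $\gamma_j=\kappa/\mu$ elsewhere. We may assume $M\le N^{1/3}$. For $I=S^c$ we then have $L_I\ge\frac17\log N$, $W\min_I\eta_l=\kappa k$ and $\Lambda\ge\mu$. Apply Theorem 3. ∎

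### C. Design of the transmission probabilities

As in [1], let all $\sigma_j$ be equal and impose the energy constraint $\gamma_j\le\bar\gamma\le1$. Put
$$\rho=\frac{\nu_{\max}}{\nu_{\min}},\qquad \Gamma=k+\rho\sqrt{k/\bar\gamma}+\rho/\bar\gamma.$$

**Corollary 2.**

(a) Choose
$$\gamma_j=\bar\gamma\min\Big\{1,\ \kappa_*\frac{\nu_{\min}^2}{\nu_j^2}\Big\},\qquad \kappa_*=\max\Big\{1,\frac\rho{\sqrt{k\bar\gamma}}\Big\}.\tag{8}$$
Then any given $k$-sparse signal is recovered with probability at least $1-\epsilon$ when $M\ge K\Gamma\log(2N/\epsilon)$.

(b) Let $N$ be large and $\Gamma\le N^{1/5}$. Assume that at least $k$ nodes have $\nu_j\le2\nu_{\min}$ and at least $N/4$ nodes have $\nu_j\ge\nu_{\max}/2$. If some choice of $\gamma_j\le\bar\gamma$ recovers each $k$-sparse signal with probability at least $1/2$, then $M\ge K^{-1}\Gamma\log N$.

*Proof.* Rescale so that $1\le\bar\sigma_j\le\rho$.

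(a) We have $\bar\gamma\le\eta_j\le\kappa_*\bar\gamma$. Hence $\kappa k\le\kappa_*k\le\Gamma$ and
$$\Lambda\le\rho\sqrt{k/\bar\gamma}+\frac\rho{\bar\gamma}\max\{1,\rho/\kappa_*\}\le2\rho\sqrt{k/\bar\gamma}+\rho/\bar\gamma.\tag{9}$$
Apply (3) and Theorem 1.

(b) We may assume $M\le N^{1/4}$. Each node must transmit at least once with probability at least $1/2$, so $\gamma_j\ge1/(2M)$. Therefore $L_I\ge\frac15\log N$ whenever $|I|\ge N/8$.

First let $S$ consist of $k$ nodes with the smallest $\eta_j$, and take $I=S^c$. Theorem 3 gives $M\ge K^{-1}k\log N$.

Next let $S$ consist of nodes with $\bar\sigma_j\le2$, and let $I$ consist of the other nodes with $\bar\sigma_l\ge\rho/2$. Then $\Lambda\ge(\Gamma-k)/2$, and Theorem 3 gives $M\ge K^{-1}(\Gamma-k)\log N$. ∎

For $\rho\le\sqrt{k\bar\gamma}$, rule (8) is the channel inversion proposed in [1]. If $\rho=o(\sqrt{k\bar\gamma})$ and $k\le N^{1-b}$ for a fixed $b>0$, then (9) gives $\Lambda=o(k)$. In that case $(2+o(1))k\log(N/k)$ measurements suffice, the same number as for an iid Gaussian matrix.

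For larger $\rho$, rule (8) inverts only the stronger channels. Full inversion gives the strongest node probability $\bar\gamma/\rho^2$. It therefore needs $M\ge\rho^2/(2\bar\gamma)$ whenever that node is in the support.

### D. Recovery when $B$ is dense

If all $\gamma_j=1$ and the $\sigma_j$ are equal, then $\kappa=\mu=\rho^2$. Corollary 1 gives the worst-case order $\rho^2k\log N$, compared with $\rho^4k\log N$ in [1].

### E. Recovery when $B$ is isotropic

For identical nodes, $\Lambda=\sqrt{k/\gamma}+1/\gamma$ and $\Delta$ is the Donoho–Tanner threshold. When $k+1/\gamma\le N^{1/4}$, the required $M$ has order $(k+1/\gamma)\log N$. For $k\le N^{1-b}$, the bound $(2+o(1))k\log(N/k)$ holds as soon as $\gamma k\to\infty$.

## IV. Conclusion

Sparse transmission over Rayleigh channels adds a term of order $\Lambda\log N$ to the Gaussian threshold with the same column variances. This yields the optimal dependence on the parameters of [1], as well as an order-optimal choice of transmission probabilities. We have not optimized the constants $C_\theta$ or treated receiver noise. We also leave open whether $\log^3N$ in Theorem 2 can be replaced by $\log N$.

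## Appendix A
### Proof of Proposition 1

(a) Put $s=M/\delta^2$. By (5),
$$s\bar p_jd_j\ge\min\{\max(t_j^2,1),L\}\ge1.$$
Summing geometric series gives
$$\sum_{z\in\mathcal L}e^{-s\|z\|_*}\le\exp\Big(4\sum_je^{-s\bar p_jd_j}\Big)\le\exp\Big(4\sum_je^{-t_j^2}+4Ne^{-L}\Big)\le e^{CM}.$$
Each point being counted contributes at least $e^{-Cs}$ to this sum, which proves (a).

(b) We first write $Y=Y'+Y''$ so that
$$\|Y_j'\|_2\le C\sqrt M,\qquad\|Y_j''\|_1\le Cq_jL\qquad\text{for all }j.\tag{10}$$
For a column of $X$, put $T=M\gamma_j/L$ and $\omega_i=\chi_{ij}\min\{\xi_{ij}^2/T,|\xi_{ij}|\}$. Then
$$\mathbb Ee^{\omega_i}\le1+\gamma_j\mathbb E[\xi^2e^{|\xi|}]/T\le1+CL/M.$$
Thus $\sum_i\omega_i\le CL$ with probability at least $1-e^{-10L}$. Placing the entries with $|\xi_{ij}|\le T$ in $Y'$ and the others in $Y''$ gives (10) for this column. A Gaussian column has norm at most $2\sqrt M$ with at least the same probability. A union bound proves (10) with probability at least $1-e^{-9L}$.

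Fix such a $Y$. Round the coordinates of $z$ independently to adjacent lattice points, so that $\mathbb Ez'=z$. No coordinate changes to the opposite sign, and
$$\operatorname{Var}z_j'\le d_j|z_j|,\qquad\mathbb E|z_j'-z_j|\le2|z_j|.$$
Since $d_j\le\delta^2\bar p_j$, both $\mathbb E\|z-z'\|_2^2$ and $\mathbb E\|Y'(z-z')\|_2^2/M$ are at most $C\delta^2$. The variables $f(z')$ and $\|z'\|_*$ have means $f(z)$ and $\|z\|_*$. Their variances are at most $\sum_j\bar p_j^2d_j|z_j|\le C/m$. Finally, by (4) and (6),
$$\frac AM\,\mathbb E\|Y''(z-z')\|_1\le\frac{CL}M\sum_jAq_j|z_j|\le\frac{C\Lambda L}{\delta M}=o(1).$$
Since $Q$ is a norm and $Q(w)\le\min\{\|w\|_2/\sqrt M,\,A\|w\|_1/M\}$, the sum in (b) has expectation at most $C\delta$. Some realization of $z'$ therefore satisfies the claim. ∎

## Appendix B
### Proof of Proposition 2

All expectations are conditional on $X_J$.

*Smoothing.* Let $U'\subset U$ be a $1/2$-net in the norm whose unit ball is $U$, with $|U'|\le5^M$. Then $\max_{u\in U'}\langle u,w\rangle\ge MQ(w)/2$. Put $\beta=\delta^{-3}$ and
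$$Z_z=\sum_{u\in U'}e^{\beta\langle u,Yz\rangle},\qquad\Phi(Y)=-\frac1\beta\log\sum_{z\in\mathcal Z}Z_z^{-1}.$$
By Proposition 1(a),
$$F(Y)/2-C\delta\le\Phi(Y)/M\le F(Y)+C\delta.\tag{11}$$
The function $\Phi$ is $C\sqrt M$-Lipschitz in $Y_{J^c}$ for the Frobenius norm. Put $\bar\Phi=\mathbb E\Phi(X^J)$ and $\Theta=\exp(\pm\delta(\Phi-\bar\Phi))$, with either sign. Gaussian concentration gives $\mathbb E\Theta(X^J)\le e^{C\delta^2M}$, and every median of $\Phi(X^J)$ is within $C\sqrt M\le\delta M$ of $\bar\Phi$. It suffices to prove
$$\mathbb E\Theta(X)\le e^{o(1)M}\,\mathbb E\Theta(X^J).\tag{12}$$
Indeed, Markov's inequality then gives $\Pr(\pm(\Phi(X)-\bar\Phi)\ge C\delta M)\le e^{-\delta^2M}$, and (11) yields (a) and (b).

*Derivatives.* Let $[\,\cdot\,]$ denote the average under the probability measure
$$\pi(z,u)=e^{\beta\Phi}e^{\beta\langle u,Yz\rangle}Z_z^{-2},$$
and let $[\,\cdot\,]_z$ denote the conditional average given $z$. Fix $i$ and $j\notin J$, and write $\partial=\partial/\partial Y_{ij}$ and $\zeta=u_iz_j$. Flatness and (6) give $|\zeta|\le\lambda/q_j$, where $\lambda=C\alpha/\delta$. Direct differentiation gives
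$$\partial\Phi=[\zeta],\qquad\partial\log\pi=\beta(\zeta+[\zeta]-2[\zeta]_z),\qquad\partial[\zeta]_z=\beta([\zeta^2]_z-[\zeta]_z^2).$$
By Hölder's and Jensen's inequalities, $|\partial^n\Phi|\le C\beta^{n-1}[|\zeta|^n]$ for $n\le3$. With $R_{ij}=\Theta\cdot[\zeta^2]$, it follows that
$$|\partial^3\Theta|\le\frac{C\beta^2\lambda}{q_j}R_{ij},\qquad|\partial R_{ij}|\le\frac{5\beta\lambda}{q_j}R_{ij}\le\frac{R_{ij}}{2q_j}.\tag{13}$$

*Interpolation.* For $j\notin J$ and $0\le s\le1$, set $Y^s_{ij}=(1-s+sV_{ij})^{1/2}g_{ij}$, keeping $Y_J^s=X_J$. Gaussian integration by parts, conditional on $V$, gives
$$\frac d{ds}\mathbb E\Theta(Y^s)=\frac12\sum_{i,\,j\notin J}\mathbb E\big\{(V_{ij}-1)\,\partial_{ij}^2\Theta(Y^s)\big\}.\tag{14}$$
Differentiation is justified because $\Theta$ and these derivatives are bounded by a multiple of $\exp(\lambda\sum_{i,\,j\notin J}|Y_{ij}|/q_j)$.

Let a superscript $\circ$ mean that the $(i,j)$ entry is set to zero. Independence gives $\mathbb E\{(V_{ij}-1)(\partial^2\Theta)^\circ\}=0$. By (13) and the mean value theorem, the $(i,j)$ term of (14) is at most
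$$\frac{C\beta^2\lambda}{q_j}\,\mathbb ER_{ij}^\circ\cdot\mathbb E\big\{|V_{ij}-1|\,|Y_{ij}^s|\,e^{|Y_{ij}^s|/(2q_j)}\big\}$$
in absolute value.

The last expectation is at most $Cq_j$. The event $\chi_{ij}=0$ contributes at most $C$. The event $\chi_{ij}=1$ has probability $q_j^{-2}$, and on it
$$|V_{ij}-1|\le q_j^2(1+E_{ij}),\qquad|Y_{ij}^s|\le q_j(1+\sqrt{E_{ij}})|g_{ij}|.$$
The resulting integral is finite because $\sqrt E|g|/2\le(E+g^2)/4$.

Also, (13), Jensen's inequality and $\mathbb E|Y_{ij}^s|\le1$ give $\mathbb ER_{ij}\ge e^{-1/2}\mathbb ER_{ij}^\circ$. Since
$$\sum_{i,\,j\notin J}R_{ij}=\Theta\cdot\big[\|u\|_2^2\|z_{J^c}\|_2^2\big]\le CM\Theta,$$
the absolute value of (14) is at most $C\beta^2\lambda M\,\mathbb E\Theta(Y^s)$. As $\beta^2\lambda=o(1)$, integration proves (12). ∎

## Appendix C
### Proof of Proposition 3

Regard $g$ as column $0$ of $X$, with $V_{i0}=q_0=1$ and $p_0=0$. Write $\ell_i(\bar z)=z_0g_i+(Xz)_i$, and define
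$$P_i=\sum_{l\in S}V_{il}p_l^2,\qquad A_i=\min\{A,\ \delta^{-1}\sqrt{1+P_i}\}\ge\delta^{-1}.$$
Since $\psi_A\ge\psi_{A_i}$, it suffices to bound $M^{-1}\sum_i\psi_{A_i}(\ell_i(\bar z))$ from below.

*The mean.* Let $u$ be $\ell_i(\bar v)$ clipped to $[-A_i,A_i]$. Since $\mathbb Eu^2\le\|\bar v\|_2^2$,
$$\mathbb E\psi_{A_i}(\ell_i(\bar z))\ge\sum_{j\ge0}z_j\mathbb E[uX_{ij}]-\tfrac12\|\bar v\|_2^2.$$
Given $V$, the level $A_i$ is fixed and $\ell_i(\bar v)$ is Gaussian with variance $s^2=\sum_{l\ge0}V_{il}v_l^2$. Integration by parts and Chebyshev's inequality give
$$\mathbb E[uX_{ij}]=v_j(1-\varepsilon_j),\qquad0\le\varepsilon_j\le\mathbb E[V_{ij}s^2/A_i^2].$$
By the definition of $r_l$, we have $s^2\le CP_i+P_i'$, where $P_i'$ is the sum of $V_{il}v_l^2$ over the indices with $q_l|v_l|\le C$. Hence
$$s^2/A_i^2\le C\delta^2+CP_i/A^2+\delta^2P_i'.$$
By (2), $\mathbb E[V_{ij}P_i]\le CA_0^2$ and $\mathbb E[V_{ij}P_i']\le C$. Thus $\varepsilon_j\le C\delta^2$. Moreover, $r_j\le\bar p_j+m^{-1/2}$ implies $\sum_{j\ge0}|v_jz_j|\le C$. We obtain
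$$\mathbb E\psi_{A_i}(\ell_i(\bar z))\ge\langle\bar v,\bar z\rangle-\tfrac12\|\bar v\|_2^2-C\delta^2.\tag{15}$$

*The fluctuation.* Let $Z$ be the supremum, over the allowed $\bar z$, of the absolute difference between $M^{-1}\sum_i\psi_{A_i}(\ell_i(\bar z))$ and its mean. The function $\psi_{A_i}$ is $A_i$-Lipschitz and vanishes at zero. Symmetrization, followed by the contraction principle [15, Theorem 4.12] conditional on the rows, gives
$$\|Z\|_{(10L)}\le C\Big\|\,|\zeta_0|+\max_{j\ge1}\frac{|\zeta_j|}{\bar p_j+m^{-1/2}}\Big\|_{(10L)},\qquad\zeta_j=\frac1M\sum_i\iota_iA_iX_{ij}.$$
Here the $\iota_i$ are independent random signs and $\|Z\|_{(n)}=(\mathbb E|Z|^n)^{1/n}$.

By (2), for integers $n\ge2$,
$$\mathbb E|A_iX_{ij}|^n\le\delta^{-2}A^{n-2}\mathbb E[(1+P_i)|X_{ij}|^n]\le C\,n!\,\delta^{-2}\big(1+q_j^2p_j^21_S(j)\big)(Aq_j)^{n-2}.$$
Bernstein's inequality therefore gives
$$\|\zeta_j\|_{(10L)}\le\frac C\delta\big(1+q_jp_j1_S(j)\big)\sqrt{\frac LM}+\frac{CAq_jL}M.$$
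By (4)–(6), this is $o(1)(\bar p_j+m^{-1/2})$ for $j\ge1$ and $o(1)$ for $j=0$. Taking the maximum costs a factor $N^{1/(10L)}\le e$. Hence $\|Z\|_{(10L)}=o(1)$, and Markov's inequality gives $\Pr(Z>\delta)\le e^{-10L}$. Together with (15), this proves the proposition. ∎

## Appendix D
### Proof of Theorem 1

Let $\tau_*$ minimize $D$, and put $\tau^2=\tau_*^2+\theta M/(4W)$. Then
$$D(\tau)\le\Delta+\theta M/4\le(1-\theta/4)M.$$
Thus (4) holds with $C_\theta=2/\alpha^2$, and $\|p_S\|_2\le1$.

By symmetry of the columns, assume $x_j<0$ on $S$. If $x$ is not the unique solution, there is a nonzero $h\in\ker B$ with $\|h_{S^c}\|_1\le\sum_{j\in S}h_j$. Setting $z_j=\sqrt{2\eta_j}\,h_j$ gives
$$z\ne0,\qquad Xz=0,\qquad f(z)\le0.\tag{16}$$

*Step 1: Reduction to lattice points.* Let $J$ index the $\min\{m,N\}$ largest values of $\bar p_j|z_j|$. Scale $z$ so that
$$\mathcal N_J(z):=\|z_{J^c}\|_2+\sum_{j\in J}r_j|z_j|=1.$$
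Since $f(z)\le0$, we have $\sum_jp_j|z_j|\le2\sum_{j\in S}p_j|z_j|\le2$.

If $q_j\le\sqrt m$, then $r_j\ge m^{-1/2}$. Otherwise (6) gives $p_j\ge q_j/(C\alpha m)\ge m^{-1/2}$. Hence $\|z_J\|_1\le3\sqrt m$. By (5),
$$\|z\|_*\le\sum_jp_j|z_j|+C\|z_{J^c}\|_2+\|z_J\|_1/\sqrt M\le C.$$
The choice of $J$ now shows that $z$ is $J$-flat.

Apply Proposition 1(b) to $z$. Note that $\bar p_jd_j\le1/m$ and $\mathcal N_J(\cdot)\le\sqrt3\|\cdot\|_2$. The rounded vector $z'$ therefore belongs to the deterministic set
$$\mathcal Z_J=\{z\in\mathcal L:\ z\text{ is }J\text{-flat},\ f(z)\le C\delta,\ \tfrac12\le\mathcal N_J(z)\le2,\ \|z_J\|_1\le4\sqrt m\},$$
and $Q(Xz')\le C\delta$. Thus, outside an event of probability $e^{-9L}$, (16) implies
$$F_J(X):=\min_{z\in\mathcal Z_J}Q(Xz)\le C\delta\quad\text{for some }J\text{ with }|J|=\min\{m,N\}.\tag{17}$$

*Step 2: The Gaussian problem.* Let $\mathcal E$ be the set of matrices $X$ for which the conclusion of Proposition 3 holds with probability at least $7/8$ over $g$. Then $\Pr(\mathcal E^c)\le8e^{-10L}$.

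Fix $X\in\mathcal E$ and a set $J$ as in (17). The auxiliary problem in (T1) for $F_J(X^J)$ is
$$\phi_J=\min_{z\in\mathcal Z_J}\max_{u\in U}\frac1M\big\{\langle u,X_Jz_J+z_0g\rangle-\|u\|_2\langle g',z_{J^c}\rangle\big\},\tag{18}$$
where $z_0=\|z_{J^c}\|_2$. We show that $\phi_J\ge c$ with probability at least $3/4$ over $(g,g')$.

By the Cauchy–Schwarz inequality, $\langle g',z_{J^c}\rangle\le\sqrt Mf(z_{J^c})+z_0\Xi$, where
$$\Xi^2=\sum_{j\in S\setminus J}(g_j'+t_j)^2+\sum_{l\notin S\cup J}(|g_l'|-t_l)_+^2.$$
Put $v_*=(D(\tau)/M-\|p_{S\cap J}\|_2^2)^{1/2}$. Then $\mathbb E\Xi^2\le Mv_*^2$. Since $\Xi$ is $1$-Lipschitz, $\Xi\le\sqrt M(v_*+\delta)$ with probability at least $7/8$. Assume that this event and the conclusion of Proposition 3 both hold.

For $z\in\mathcal Z_J$, put $\bar z=(z_0,z_J)$ and
$$\bar v^0=\big(v_*,(p_j\operatorname{sgn}z_j)_{j\in S\cap J}\big),\qquad\bar v^1=\big(1,(r_j\operatorname{sgn}z_j)_{j\in J}\big).$$
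These vectors satisfy $\|\bar v^0\|_2^2\le1-\theta/4$, $\|\bar v^1\|_2^2\le3$ and $\langle\bar v^1,\bar z\rangle=\mathcal N_J(z)$. Let $b=\langle\bar v^0,\bar z\rangle\in[0,2]$. Since
$$f(z_{J^c})=f(z)-f(z_J)\le C\delta+\sum_{j\in S\cap J}p_j|z_j|,$$
we have
$$\langle g',z_{J^c}\rangle/\sqrt M\le b':=b+C\delta\le3.$$

The vector $\bar v^0+\frac\theta{16}\bar v^1$ has norm at most one. Its inner product $s$ with $\bar z$ lies in $[b+\theta/32,\,3]$. Apply Proposition 3 to $\bar v=s(\bar v^0+\frac\theta{16}\bar v^1)$. For small $\delta$, the vector $w=X_Jz_J+z_0g$ satisfies
$$\Psi(w)\ge s^2/2-C\delta\ge b'^2/2+c.$$

Let $u$ be $w$ clipped coordinatewise to $[-A,A]$, and put $\omega=\|u\|_2/\sqrt M$. Then $\langle u,w\rangle/M=\Psi(w)+\omega^2/2$. At the point $u/\max\{1,\omega\}\in U$, the objective in (18) is at least
$$\frac{\Psi(w)+\omega^2/2-\omega b'}{\max\{1,\omega\}}\ge\frac{c+(\omega-b')^2/2}{\max\{1,\omega\}}.$$
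The last expression is at least $c/6$ for $\omega\le6$ and at least $\omega/8$ for $\omega>6$. This proves the claim about $\phi_J$.

By (T1), there is a constant $c_1>0$, depending only on $\theta$, such that
$$\mathcal E\subset\mathcal E_J:=\big\{\Pr(F_J(X^J)\ge c_1\mid X_J)\ge\tfrac12\big\}\quad\text{for every }J\text{ as in (17)}.$$

*Step 3: Union bound.* The event $\mathcal E_J$ depends only on $X_J$. For small $\delta$, Proposition 2(a) therefore gives
$$\Pr\big(\mathcal E_J\cap\{F_J(X)\le C\delta\}\big)\le e^{-\delta^2M}.$$
There are at most $N^m\le e^{\alpha M}$ sets $J$. By (17), recovery fails with probability at most
$$e^{-9L}+8e^{-10L}+e^{(\alpha-\delta^2)M}\le\epsilon.\qquad∎$$

## Appendix E
### Proof of Theorem 2

We may assume $\theta\le1/2$ and $x_j<0$ on $S$. Take $L=\log(2N)$. The hypothesis implies $\Delta\ge C_\theta\Lambda L^3$. Adding rows preserves optimality of $x$, so we may increase $M$ to $\lfloor(1-\theta)\Delta\rfloor\ge\Delta/3$. For large $C_\theta$,
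$$\Lambda L^3\le\alpha^2M/2.\tag{19}$$
Also $M\le\Delta\le D(0)=N$, so $e^{-L}=o(1)$.

The function $D$ is convex and continuously differentiable. Choose $\tau$ to the right of its minimizer so that $\tau D'(\tau)=\theta\Delta/2$, and write $D=D(\tau)$. Convexity gives $\Delta\le D\le(1+\theta/2)\Delta$. Since $D'(\tau)\le2\tau W$, we have $\tau^2W\ge\theta\Delta/4$. Thus (4) holds.

Put $n_0=k+\sum_{l\notin S}\Pr(|g|>t_l)$. The identity $\mathbb E[|g|(|g|-t)_+]=\Pr(|g|>t)$ gives $D=n_0+\tau D'(\tau)/2$. Hence $(1-\theta/4)D\le n_0\le D$, and
$$n_0\ge n_0^2/D\ge(1-\theta/2)\Delta\ge(1+\theta/2)M.\tag{20}$$

We construct a descent direction that is almost in $\ker X$, and then show that dual certificates are too short to be compatible with it.

*Step 1: A descent direction.* Let $J=\{j\in S:p_j^2>1/m\}$, so that $|J|\le Cm=o(1)M$. Define the compact convex set
$$\mathcal C=\{z:\ z\text{ is }J\text{-flat},\ z_J=p_J,\ f(z)\le-\theta/8\}.$$
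Consider the vector $\hat z$ given by $\hat z_J=p_J$ and
$$\hat z_j=\frac{t_j+g_j'}{\sqrt M}\ \ (j\in S\setminus J),\qquad\hat z_l=\frac{\operatorname{sgn}(g_l')(|g_l'|-t_l)_+}{\sqrt M}\ \ (l\notin S).$$
With probability $1-o(1)$,
$$\|\hat z\|_2^2=\frac DM+o(1),\quad\frac{\langle g',\hat z_{J^c}\rangle}{\sqrt M}=\frac{n_0}M+o(1),\quad f(\hat z)=-\frac{\theta\Delta}{4M}+o(1).\tag{21}$$
Indeed, the stated values are the means up to $|J|/M$. Each variance is at most
$$\frac C{M^2}\Big(\sum_{j\in S}(1+t_j^2)+\sum_{l\notin S}\mathbb E\big[g^41\{|g|>t_l\}\big]\Big)\le\frac{CL^2}M=o(1).$$
Here we used (19) and $\mathbb E[g^41\{|g|>t\}]\le16L^2\Pr(|g|>t)+Ce^{-L}$.

With probability $1-o(1)$, we also have $\|g'\|_\infty\le2\sqrt L$. This gives $\bar p_j|\hat z_j|\le4/m$ outside $J$. Since $f(\hat z)\le0$, (5) gives $\|\hat z\|_*\le C\|\hat z\|_2$. Thus $\hat z\in\mathcal C$.

By (2), every fixed $z$ satisfies
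$$\mathbb E(Xz)_i^4\le3\|z\|_2^4+6\sum_jq_j^2z_j^4.\tag{22}$$
So $\|X_Jp_J\|_2^2/M$ has mean $\|p_J\|_2^2$ and, by (6), variance at most $C\Lambda/M=o(1)$. By (20) and (21), with probability $1-o(1)$,
$$\frac{\big\|X_Jp_J+\|\hat z_{J^c}\|_2\,g\big\|_2}{\sqrt M}=\sqrt{\frac DM}+o(1)<\frac{\langle g',\hat z_{J^c}\rangle}{\sqrt M}.$$
Apply the convex part of (T1), conditionally on $X_J$, with $\mathcal U$ a Euclidean ball. It shows that $\min_{z\in\mathcal C}\|X^Jz\|_2\le\delta\sqrt M$ with probability $1-o(1)$.

Let $\mathcal Z$ be the set of $J$-flat lattice points with $f(z)\le-\theta/16$ and $|z_j|\le2p_j$ on $J$. Proposition 1(b) gives $\min_{\mathcal Z}Q(X^Jz)\le C\delta$ with probability $1-o(1)$. The conditional probability given $X_J$ is therefore at least $1/2$, outside an event of probability $o(1)$. Proposition 2(b) yields
$$\min_{z\in\mathcal Z}Q(Xz)\le C\delta\quad\text{with probability }1-o(1).\tag{23}$$

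*Step 2: A small Euclidean residual.* If $Q(w)<1$, then $\Psi(w)\le Q(w)$. To see this, let $u$ be $w$ clipped to $[-A,A]$. Since $\langle u,w\rangle\ge\|u\|_2^2$, the inequality $\|u\|_2>\sqrt M$ would imply $Q(w)>1$. Hence $u\in U$, and $\Psi(w)\le\langle u,w\rangle/M\le Q(w)$.

Let $z^*$ minimize $\Psi(Xz)$ over $\mathcal Z$. Let $z^{(i)}$ minimize the same sum with row $i$ omitted, breaking ties in a fixed order. Comparing the two minimization problems gives
$$\psi_A((Xz^*)_i)\le\psi_A((Xz^{(i)})_i),$$
so $|(Xz^*)_i|\le|(Xz^{(i)})_i|$.

The vector $z^{(i)}$ is independent of row $i$. Every $z\in\mathcal Z$ has $\|z\|_2\le C$ and $q_j|z_j|\le2A_0$ for all $j$. Thus (22) gives $\mathbb E(Xz^*)_i^4\le CA_0^2=C\delta^2A^2$. Now use $s^2\le2\psi_A(s)+s^4/A^2$, (23) and Markov's inequality. With probability at least $1-C\delta$,
$$\|Xz^*\|_2^2\le C\delta M,\qquad f(z^*)\le-\theta/16.\tag{24}$$

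*Step 3: Dual certificates are bounded.* We claim that, with probability $1-o(1)$,
$$|\langle X_j,w\rangle|\le t_j\ \text{ for all }j\quad\Longrightarrow\quad\|w\|_2\le C.\tag{25}$$
Let $I_t=\{j:t_j\le t\}$, and let $T$ be a large integer depending only on $\theta$. One of the following holds:

(i) $|I_t|\ge(1+\theta/4)M$ for $t=T$;

(ii) $|I_t|\ge Me^{t^2/4}$ for some integer $t>T$.

Otherwise we would have
$$n_0\le(1+\theta/4)M+\frac D{T^2}+M\sum_{t>T}e^{t^2/4-(t-1)^2/2},$$
which contradicts (20) for large $T$. Fix such a $t$, and write $I=I_t$ and $n=|I|$. In both cases $t\le C\sqrt{n/M}$. By (6) and (19), $q_j=o(1)\sqrt n/L^3$ for $j\in I$.

Replace $\xi_{ij}$ by $\xi_{ij}1\{|\xi_{ij}|\le10L\}$. With probability $1-o(1)$, this changes no entry of $X$. The new entries are centered and have a common variance $1-o(1)$.

Apply (T2) to the symmetric dilation of $[\,X_I,\ \sqrt n\,\mathrm{Id}_M\,]$, with $s=3L$. Its parameters satisfy
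$$d\le3N,\qquad\varsigma\le\sqrt n,\qquad\varsigma_*\le2,\qquad R=o(1)\sqrt n/L^2.$$
The Hausdorff distance in (T2) is therefore $o(1)\sqrt n$. The positive eigenvalues of the dilation are $(s_i^2+n)^{1/2}$, where the $s_i$ are the $M$ singular values of $X_I$. Each is at least $\sqrt n$, so it is close to a positive eigenvalue of the Gaussian model. A standard Gaussian $M\times n$ matrix has smallest singular value at least $\sqrt n-\sqrt M-o(1)\sqrt n$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
$$\|X_I^Tw\|_2^2\ge\big((\sqrt n-\sqrt M)^2-o(1)n\big)\|w\|_2^2\quad\text{for all }w.\tag{26}$$

In case (i), this gives $cn\|w\|_2^2\le T^2n$, which proves (25).

In case (ii), assume also the event in (T3) for the columns in $I$. Its error is at most $Ke^{-t^2/8}$. Let $w$ satisfy the hypothesis of (25) with $\|w\|_2\ge1$, and put $v=w/\|w\|_2$. Then $|\langle X_j,v\rangle|\le t$ on $I$, so (26) gives
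$$\frac1n\sum_{j\in I}\min\{\langle X_j,v\rangle^2,t^2\}\ge\frac12.$$
Take an independent copy of a uniformly chosen column in $I$. Its inner product with $v$ has the law of $\Sigma g$, where $\Sigma\ge0$ is independent of $g$. Integrating (T3) over the levels gives $\mathbb E\min\{\Sigma^2g^2,t^2\}\ge3/8$ for large $T$. By Jensen's inequality, this expectation is at most $\frac14+t^2\Pr(\Sigma\ge\frac12)$. Therefore
$$\Pr(|\Sigma g|>t/8)\ge\frac{\Pr(|g|>t/4)}{8t^2}>Ke^{-t^2/8}.$$
By (T3) again, some $j\in I$ has $|\langle X_j,v\rangle|>t/8$. Thus $\|w\|_2<8$, and (25) follows.

*Step 4: Conclusion.* If $x$ solves (1), linear programming duality gives a vector $w$ with $\langle X_j,w\rangle=-t_j$ on $S$ and $|\langle X_l,w\rangle|\le t_l$ elsewhere. Then $\langle w,Xz^*\rangle\le\sqrt Mf(z^*)$. On the events (24) and (25), this implies $\theta/16\le C\sqrt\delta$, which is false for small $\delta$. Hence $x$ solves (1) with probability at most $C\delta+o(1)\le\theta$. ∎

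## Appendix F
### Proof of Theorem 3

Let $j_*\in S$ minimize $\gamma_j\bar\sigma_j$, and put $v=\sum_{j\in S}\operatorname{sgn}(x_j)B_j/\eta_j$. We have $\mathbb E\|v\|_2^2=2MW$ and $\mathbb E\|B_j\|_1=M\gamma_j\bar\sigma_j$. Each of the bounds
$$\|v\|_2^2\le16MW,\qquad\|B_{j_*}\|_1\le8M\gamma_{j_*}\bar\sigma_{j_*}$$
therefore holds with probability at least $7/8$. So does (T3) for the columns in $I$. Fix a realization in which all three hold and $x$ solves (1).

There is a vector $w$ with $\langle B_j,w\rangle=\operatorname{sgn}x_j$ on $S$ and $|\langle B_l,w\rangle|\le1$ elsewhere. From $\langle v,w\rangle=W$ and $|\langle B_{j_*},w\rangle|=1$, we obtain
$$\|w\|_2^2\ge\frac W{16M},\qquad\|w\|_\infty\ge\max\Big\{\frac{\sqrt W}{4M},\ \frac1{8M\gamma_{j_*}\bar\sigma_{j_*}}\Big\}\ge\frac\Lambda{16M\bar\sigma_{\max}}.\tag{27}$$
By (T3), there is an $l\in I$ such that an independent copy $B_l'$ of $B_l$ satisfies
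$$P:=\Pr(|\langle B_l',w\rangle|>1)\le K\sqrt{M/|I|}\le K\gamma_le^{-L_I/2}.\tag{28}$$

We bound $P$ from below in two ways. First, isolate the largest coordinate of $w$. The remaining sum is symmetric, so
$$P\ge\tfrac12\gamma_l\exp\big(-1/(\bar\sigma_l\|w\|_\infty)\big).$$
Second, $\langle B_l',w\rangle$ has the law of $\sqrt{2\eta_l}\,\Sigma g$, where $\Sigma^2=\sum_iV_{il}'w_i^2$ and the $V'_{il}$ are independent copies of $V_{il}$. By (2), $\mathbb E\Sigma^2=\|w\|_2^2$ and $\mathbb E\Sigma^4\le2\|w\|_2^4/\gamma_l$. The Paley–Zygmund inequality gives $\Pr(\Sigma^2\ge\|w\|_2^2/2)\ge\gamma_l/8$. Hence
$$P\ge\frac{\gamma_l}8\Pr\Big(|g|>\frac1{\sqrt{\eta_l}\|w\|_2}\Big)\ge\frac{\gamma_l}K\exp\big(-1/(\eta_l\|w\|_2^2)\big).$$

For large $K_0$, comparing these bounds with (28) gives
$$\|w\|_\infty\le\frac4{\bar\sigma_lL_I},\qquad\|w\|_2^2\le\frac4{\eta_lL_I}.$$
Together with (27), this yields $64M\ge L_I\max\{W\eta_l,\ \Lambda\bar\sigma_l/\bar\sigma_{\max}\}$. The theorem follows with $c_0=1/128$. ∎
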